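\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ci}{\mathcal{C}^{\mathrm{inc}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\underline{\mathcal{U}}}
\newcommand{\gh}{\hat{\underline{\gamma}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{RMS}}}

\begin{document}

\title{Small-Gain Theorems for Nonlinear Bode Diagrams via Staircase Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For LTI systems, series connections and feedback loops are analyzed by multiplying two Bode magnitudes. We ask what replaces this rule when a stable LTI filter drives, or is in feedback with, a nonlinear system that is known through a bound on its subharmonic gain. The answer is an area. Each frequency defines a rectangle whose sides are the two squared gains, and $\A_n$ is the largest area that $n$ of these rectangles can cover. If stability and the bound are certified with one sector multiplier for each of $N$ nonlinear blocks of arbitrary size, then the worst-case series gain is exactly $\sqrt{\A_{N+1}}$, and the threshold for robust stability is $\A_N=1$. For time-invariant systems with exponentially fading memory and a bound on the gain of band-limited increments, $\A_\infty$ plays both roles in the incremental sense. For this class and strictly proper filters, non-incremental stability only requires a margin that depends on the slope of the bound, and we determine the order of this margin. Finally, we show that non-incremental diagrams computed with Zames-Falb multipliers obey no such series rule, even for a single sine nonlinearity.
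\end{abstract}

\begin{IEEEkeywords}
Frequency-domain analysis, Nonlinear control systems, Integral quadratic constraints, Small-gain theorem
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{uch} of the value of the Bode diagram comes from one rule. If $R$ and $G$ are stable \emph{Linear Time-Invariant} (LTI) systems, then the gain of $RG$ is at most $\sup_\omega|R(j\omega)||G(j\omega)|$, and their feedback loop is stable if this number is below one. A large gain in one system is harmless at frequencies where the other is small.

Several notions of frequency response exist for nonlinear systems, see~\cite{pavlov,moreschini,pag}. Krebbekx, T\'oth and Das obtain a nonlinear Bode diagram by restricting the gain to classes of periodic inputs~\cite{srgbode,ampbode,source}. Its low-pass curve, the \emph{subharmonic gain}, is the worst-case gain over periodic inputs with spectrum below $\omega$. In~\cite{source}, this curve is bounded via \emph{Integral Quadratic Constraints} (IQCs), using either a sector multiplier or \emph{Zames-Falb} (ZF) multipliers~\cite{zf}, and is then compared with weighting filters by inspection. It is noted there that higher harmonics can spoil such a comparison with an output filter.

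In this paper, we ask what the comparison guarantees when the filter is placed at the \emph{input}, or in a feedback loop. Higher harmonics are then fully accounted for by the subharmonic gain. The difficulty is superposition: the filter delivers a large slow signal together with a small fast one, and the diagram only bounds the response to their sum by the gain at the higher frequency.

To our knowledge, this question has not been studied. The small-gain theorem~\cite{zames} uses one gain for all frequencies, and the frequency-wise composition rules in~\cite{compositional} concern LTI subsystems. Weighted small-gain and IQC theorems~\cite{mr,khong} start from a frequency-weighted inequality that holds for \emph{all} inputs, which is what a Bode diagram does not supply. Closest in method are the exactness results for scaled small-gain tests~\cite{mt,shamma,pt}, from which we borrow the idea of distributing power over several frequencies. They treat one known plant, whereas we treat all plants whose diagram lies below a given curve.

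We show that the product of the magnitudes must be replaced by the area of a staircase, with one step for each nonlinearity. The contributions are the following.
\begin{itemize}
\item \emph{Systems with $N$ Nonlinearities} (Section~\ref{sec:N}): For systems certified with one sector multiplier per block, we find the exact worst-case series gain and the exact threshold for robust stability. In particular, the LTI rule is valid with a margin of $10\log_{10}(N+1)$ dB in series and $10\log_{10}N$ dB in feedback. These margins are optimal when vector-valued blocks are allowed.
\item \emph{Systems with Fading Memory} (Section~\ref{sec:F}): For time-invariant systems with exponentially fading memory and a bound on the incremental subharmonic gain, the total area gives the worst-case incremental series gain and the threshold for incremental stability. The required margin grows with the dynamic range of the bound. For non-incremental stability with a strictly proper filter, it does not.
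\item \emph{Application} (Section~\ref{sec:app}): We apply the results to the two kinds of diagram computed in~\cite{source}. With ZF multipliers, the product of the magnitudes can underestimate the series gain by a factor proportional to the dynamic range.
\end{itemize}
Section~\ref{sec:prelim} contains the preliminaries, Section~\ref{sec:areas} introduces the areas, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Conventions}

We write $|\cdot|$ for the Euclidean norm and for the largest singular value. The stable proper real-rational matrices are denoted by $RH_\infty$, with norm $\norm{\cdot}_\infty$. Complex-valued signals are identified with $\R^2$-valued ones.

\subsection{Signals and Systems}

Signals are defined on $[0,\infty)$. The space $L_2$ has norm $\norm{\cdot}$ and extension $L_{2\mathrm e}$, and $\norm{v}^2=\frac1\pi\int_0^\infty|\hat v(j\nu)|^2\dd\nu$. A $T$-periodic signal has the \emph{Root Mean Square} (RMS) norm $\rms{v}^2=\frac1T\int_0^T|v|^2\dd t$.

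A system is a causal operator $R:L_{2\mathrm e}^p\to L_{2\mathrm e}^q$ with $R0=0$. Its $L_2$-gain is $\gamma(R)$, and its incremental gain $\Gamma(R)$ is its Lipschitz constant on $L_2$. It is \emph{period-preserving} if the response to each periodic input $w$ converges to a signal $\tilde Rw$ with the same period. By causality, $\gamma(R)$ and $\Gamma(R)$ also bound truncated signals, and hence the RMS norms of steady states and their increments.

For $G\in RH_\infty$ with $p$ outputs, we study the series connection $RG$. If $G$ has $q$ inputs, we also study the loop
\begin{equation}\label{eq:loop}
w=r+Gz,\qquad z=Rw .
\end{equation}
The loop is \emph{well-posed} if $I-GR$ has a causal inverse on $L_{2\mathrm e}$. It is \emph{(incrementally) stable} if, in addition, this inverse has finite (incremental) gain.

\subsection{The Subharmonic Gain and its IQC Bound}

Let $\U_\omega$ be the set of real signals $\sum_{0<|n|\le M}\hat u_ne^{j\omega nt/M}$, where $M$ is any positive integer. The subharmonic gain of a period-preserving system is~\cite{source}
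\begin{equation*}
\textstyle\underline\gamma_\omega(R):=\sup_{0\ne w\in\U_\omega}\rms{\tilde Rw}/\rms{w}.
\end{equation*}

A \emph{Linear Fractional Representation} (LFR) $R=\Phi\star P$ is given by $(z_\rd,z)=P(w_\rd,w)$ and $w_\rd=\Phi z_\rd$, where $P\in RH_\infty$. We take $\Phi=\mathrm{diag}(\Phi_1,\dots,\Phi_N)$ with causal blocks of arbitrary size and $\gamma(\Phi_l)\le1$. This is the form that sector constraints take after the usual loop transformation. The multiplier of block $l$ is
\begin{equation*}
\sigma_l:=|z_{\rd,l}|^2-|w_{\rd,l}|^2 .
\end{equation*}

A \emph{tone} at frequency $\nu\in[0,\infty]$ is a tuple of complex vectors with $(z_\rd,z)=P(j\nu)(w_\rd,w)$. As in~\cite{source}, stability of the LFR is verified first. This requires $\tau_l^0>0$ such that
\begin{equation}\label{eq:nominal}
\textstyle\sum_l\tau_l^0\sigma_l<0\quad\text{for all tones with }w=0,\ w_\rd\ne0 .
\end{equation}
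Next, $\gh_\omega$ is the infimum of all $\gamma$ for which there are $\tau_l\geq0$ such that the \emph{Frequency-Domain Inequality} (FDI)
\begin{equation}\label{eq:fdi}
\textstyle|z|^2+\sum_l\tau_l\sigma_l\le\gamma^2|w|^2
\end{equation}
holds for all tones with $\nu\le\omega$ and for all tones with $w=0$. This is the upper bound on $\underline\gamma_\omega$ from~\cite[Thm.~3]{source}. Note that the $\tau_l$ may depend on $\omega$.

\section{Staircase Areas}\label{sec:areas}

\subsection{Definition and Basic Properties}

A \emph{mask} is a bounded, continuous and nondecreasing function $m:[0,\infty)\to(0,\infty)$. It represents a curve drawn above the subharmonic gain. Its \emph{dynamic range} is $\kappa:=m(\infty)/m(0)$.

\begin{definition}
For a mask $m$ and a bounded function $g\ge0$, the staircase areas are
\begin{equation*}
\A_n(m,g):=\sup_{\omega_1,\dots,\omega_n>0}\mathrm{area}\bigcup_{i=1}^n\,[0,m(\omega_i)^2]\times[0,g(\omega_i)^2]
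\end{equation*}
and $\A_\infty(m,g):=\sup_n\A_n(m,g)$. If $g(\omega)=|G(j\omega)|$, we simply write $\A_n$ and $\A_\infty$.
\end{definition}

Thus $\A_1=\sup_\omega m(\omega)^2|G(j\omega)|^2$ is the quantity in the LTI rule. If $mg\equiv1$ and $\omega_1\le\dots\le\omega_n$, the area of the union is $n-\sum_{i\geq2}m(\omega_{i-1})^2/m(\omega_i)^2$. By the inequality of arithmetic and geometric means, we therefore have for $n\geq 2$ that
\begin{equation}\label{eq:margins}
\A_n\le\big(n-(n-1)\kappa^{-\frac2{n-1}}\big)\A_1,\quad \A_\infty\le(1+2\ln\kappa)\A_1,
\end{equation}
with equality if $m|G|$ is constant.

\subsection{A Decomposition Lemma}

The areas measure the cost of splitting a signal into low-pass pieces. The next lemma is a discrete instance of the classical duality for monotone weights, see~\cite{sinnamon}.

\begin{lemma}\label{lem:split}
Let $0\le m_1\le\dots\le m_n$ and $g_i,c_i\ge0$, and let $A$ be the area of $\bigcup_i[0,m_i^2]\times[0,g_i^2]$. Let $v_1,\dots,v_n$ be orthogonal vectors with $\norm{v_i}\le g_ic_i$. Then $\sum_iv_i=\sum_kx_k$, where $x_k$ is a real linear combination of $v_1,\dots,v_k$ and
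\begin{equation*}
\textstyle\big(\sum_km_k\norm{x_k}\big)^2\le A\sum_ic_i^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Put $\rho_k:=\max_{i\ge k}g_i^2$, $\rho_{n+1}:=0$ and $\lambda_k:=\rho_k-\rho_{k+1}$. Slicing horizontally gives $A=\sum_k\lambda_km_k^2$. Indices with $\rho_i=0$ have $v_i=0$ and are dropped. Define $x_k:=\lambda_k\sum_{i\le k}v_i/\rho_i$. Since $\sum_{k\ge i}\lambda_k=\rho_i$, the $x_k$ add up to $\sum_iv_i$. By the Cauchy-Schwarz inequality,
\begin{equation*}
\Big(\sum_km_k\norm{x_k}\Big)^2\le A\sum_k\lambda_k\sum_{i\le k}\frac{\norm{v_i}^2}{\rho_i^2}=A\sum_i\frac{\norm{v_i}^2}{\rho_i},
\end{equation*}
and $\norm{v_i}^2\le\rho_ic_i^2$.
\end{proof}

\section{Systems with $N$ Nonlinearities}\label{sec:N}

In this section, we determine what a computed diagram implies for $RG$ and for the loop~\eqref{eq:loop}.

\begin{definition}
The class $\Cl_N(m)$ consists of the well-posed LFRs with at most $N$ blocks that satisfy~\eqref{eq:nominal} and $\gh_\omega\le m(\omega)$ for all $\omega>0$. The subclass with $\Gamma(\Phi_l)\le1$ for all $l$ is $\Ci_N(m)$.
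\end{definition}

\subsection{Reduction to Finitely Many Tones}

The first step is a standard separation argument, in which we keep count of the number of points.

\begin{lemma}\label{lem:sep}
Let $\Theta$ be compact and $f:\Theta\to\R^n$ continuous. If no $\tau\in(0,\infty)^n$ satisfies $\tau^\top f<0$ on $\Theta$, then some convex combination of $n$ values of $f$ lies in $[0,\infty)^n$.
\end{lemma}
\begin{proof}
The convex hull $\mathcal K$ of $f(\Theta)$ is compact. If it missed $[0,\infty)^n$, strict separation would give $\tau\ge0$ with $\tau^\top f<0$, and a small perturbation would make $\tau$ positive. Hence $\mathcal K$ meets $[0,\infty)^n$. Moving in the direction $(1,\dots,1)$, we find a boundary point of $\mathcal K$ in $[0,\infty)^n$. This point is a convex combination of values of $f$ in a supporting hyperplane, and by Carath\'eodory's theorem $n$ of them suffice.
\end{proof}

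The second step combines the certificates~\eqref{eq:fdi} for different $\omega$, even though they use different multipliers.

\begin{lemma}\label{lem:tones}
Let $P$ satisfy~\eqref{eq:nominal} and $\gh_\omega\le m(\omega)$ for all $\omega>0$. Consider $n$ tones $(z_\rd^i,z^i,w_\rd^i,w^i)$ at frequencies $\nu_i\in[0,\infty]$, not necessarily distinct, with $w^i=G(j\nu_i)u^i$ and $\sum_i\sigma_l^i\ge0$ for every $l$. Then
\begin{equation}\label{eq:tones}
\textstyle\sum_i|z^i|^2\le\A_n\sum_i|u^i|^2 .
\end{equation}
Moreover, if all $u^i$ vanish, then so do all $w_\rd^i$.
\end{lemma}
\begin{proof}
The last claim follows by summing~\eqref{eq:nominal} over the tones. Since $\sum_i\sigma_l^i\ge0$, there is a complex matrix $\Delta_l$ with $|\Delta_l|\le1$ such that
\begin{equation}\label{eq:delta}
(w_{\rd,l}^1,\dots,w_{\rd,l}^n)=\Delta_l(z_{\rd,l}^1,\dots,z_{\rd,l}^n).
\end{equation}
Keep the $\Delta_l$ fixed, and consider all $n$-tuples of tones that satisfy~\eqref{eq:delta}, at arbitrary frequencies $\mu\in[0,\infty]^n$. Each such tuple has $\sum_i\sigma_l^i\geq0$. By~\eqref{eq:nominal}, these linear equations have only the zero solution when all $w^i=0$. Hence they define a linear map $L(\mu):(w^i)_i\mapsto(z^i)_i$, which is continuous in $\mu$.

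Let $\mu\in(0,\infty)^n$, labeled in increasing order, and let $x=(w^i)_i$ satisfy $w^i=0$ for $i>k$. Summing~\eqref{eq:fdi} for $\omega=\mu_k$ over the tones gives $|L(\mu)x|\le m(\mu_k)|x|$. Apply Lemma~\ref{lem:split} to the vectors $v_i$ that have $G(j\mu_i)u^i$ in position $i$ and zeros elsewhere. By linearity of $L(\mu)$, we obtain
\begin{equation*}
|L(\mu)\,\mathrm{diag}(G(j\mu_1),\dots,G(j\mu_n))|^2\le\A_n .
\end{equation*}
By continuity, this also holds at $\mu=(\nu_i)_i$, which proves~\eqref{eq:tones}.
\end{proof}

\subsection{Extremal Systems}\label{sec:extremal}

The extremal systems measure the amplitudes of $n$ sinusoids in the input and add them coherently. Fix rational frequencies $0<\omega_1<\dots<\omega_n$, let $\Lambda:=\{\pm\omega_1,\dots,\pm\omega_n\}$, and let $\epsilon\in(0,1)$. We separate the sinusoids with the resonator bank (cf.~\cite{peceli})
\begin{equation*}
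B_\lambda(s):=\frac{\epsilon/(s-j\lambda)}{1+\sum_{\mu\in\Lambda}\epsilon/(s-j\mu)},\qquad\lambda\in\Lambda .
\end{equation*}
The denominator has real part at least one for $\mathrm{Re}\,s\ge0$, away from its poles. Hence $B_\lambda$ is stable and strictly proper, and $|B_\lambda(j\nu)|\le\epsilon/|\nu-\lambda|$. For $\mu\in\Lambda$, the value $B_\lambda(j\mu)$ is one if $\mu=\lambda$ and zero otherwise. If $\lambda$ is the point of $\Lambda$ nearest to $\nu\notin\Lambda$, then $|B_\lambda(j\nu)|=|x|/|1+j(x+y)|\le1+|y|$ for real numbers $x$ and $y=O(\epsilon)$. Therefore, $\sum_\lambda|B_\lambda(j\nu)|^2\le1+O(\epsilon)$ uniformly in $\nu$.

For unit vectors $\xi_i\in\C^p$ and $\zeta_i\in\C^q$, define the real LTI systems $F=(F_1,\dots,F_n)$ and $H$ by
\begin{equation*}
\textstyle F_iw:=\sqrt2B_{\omega_i}\xi_i^*w,\qquad Hy:=\sqrt2\,\mathrm{Re}\sum_i\zeta_iB_{\omega_i}y_i .
\end{equation*}
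Use the unitary coordinates $(v,\bar v)/\sqrt2$ for a complex signal $v$. Then $F_i$ has rows $B_{\omega_i}\xi_i^*$ and $B_{-\omega_i}\xi_i^\top$, and $H$ has columns $\zeta_iB_{\omega_i}$ and $\bar\zeta_iB_{-\omega_i}$. Taking Frobenius norms gives, for $\nu\ge0$,
\begin{equation}\label{eq:bank}
\norm F_\infty,\norm H_\infty\le1+O(\epsilon),\qquad|F_i(j\nu)|\le\frac{\sqrt2\,\epsilon}{|\nu-\omega_i|}.
\end{equation}
For $c\in\R^n$, the multisine $[c]_\xi:=\sqrt2\,\mathrm{Re}\sum_ic_i\xi_ie^{j\omega_it}$ is periodic and has RMS norm $|c|$. In steady state, $F$ maps $[c]_\xi$ to $(c_ie^{j\omega_it})_i$, and $H$ maps the latter signal to $[c]_\zeta$.

\begin{lemma}\label{lem:extremal}
Define $a_i\ge0$ by $\sum_{i\le k}a_i^2=m(\omega_k)^2$ for all $k$. Let $\theta\in(0,1)$, $d\in(0,\infty)^n$ and $b\in\R^n$ with $|b|=1$. Then there are $R\in\Ci_n(m)$, $c\in\R^n$ and $\eta>0$ such that
\begin{equation}\label{eq:response}
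\tilde R[c+\eta d]_\xi-\tilde R[c]_\xi=\theta^2\eta\,(a^\top d)\,[b]_\zeta .
\end{equation}
There are also $R\in\Cl_n(m)$ and $\eta>0$ such that~\eqref{eq:response} holds with $c=0$. In both cases the blocks are static and Lipschitz, $P$ is strictly proper with $P_{\rd\rd}=0$, and $n-1$ blocks suffice if $b=(1,0,\dots,0)$.
\end{lemma}
\begin{proof}
Define $P$ by
\begin{equation*}
\textstyle z_{\rd,i}=(F_iw,\ \epsilon Fw),\qquad z=\theta H\sum_ia_iw_{\rd,i}.
\end{equation*}
Then~\eqref{eq:nominal} holds since $P_{\rd\rd}=0$.

First, we verify the mask. Fix $\delta>0$. Given $\omega$, put $t_i:=1$ if $\omega_i\le\omega+\delta$ and $t_i:=1/\epsilon$ otherwise. Let $\tau_i:=\tau t_i$, where
\begin{equation*}
\textstyle\tau:=\theta^2\norm H_\infty^2\sum_ia_i^2/t_i\le\theta^2m(\omega+\delta)^2+O(\epsilon).
\end{equation*}
By the Cauchy-Schwarz inequality, every tone satisfies $|z|^2\le\sum_i\tau_i|w_{\rd,i}|^2$. The left-hand side of~\eqref{eq:fdi} is thus at most $\tau\sum_it_i|z_{\rd,i}|^2$, which vanishes if $w=0$. For $\nu\le\omega$, we get from~\eqref{eq:bank} that
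\begin{equation*}
\textstyle\sum_it_i|z_{\rd,i}|^2\le\big(\norm F_\infty^2+2n\epsilon/\delta^2+n\epsilon\norm F_\infty^2\big)|w|^2 .
\end{equation*}
Hence $\gh_\omega^2\le\theta^2m(\omega+\delta)^2+O(\epsilon)$ uniformly in $\omega$. The mask is uniformly continuous and at least $m(0)>0$. Choosing first $\delta$ and then $\epsilon$ small gives $\gh_\omega\le m(\omega)$ for all $\omega$.

Next, we choose the blocks. For $x\in\C$, $y\in\C^n$, $h>0$ and $c_i\geq0$, let
\begin{align*}
\Phi_i(x,y)&:=\theta\,s_i(|x|)\Big(\frac{b_ky_k}{\max\{1,|y_k|\}}\Big)_{k=1}^n,\\
s_i(t)&:=\min\{\max\{t-c_i,0\},h\}.
\end{align*}
Then $|\Phi_i(x,y)|\le|x|$, and $\Phi_i$ has Lipschitz constant at most $\theta\sqrt{1+h^2}$. We have $\tilde R[c]_\xi=0$. If $\eta d_i\le h$ and $\epsilon(c_i+\eta d_i)\ge1$ for all $i$, then the input $[c+\eta d]_\xi$ gives $w_{\rd,i}=\theta\eta d_i(b_ke^{j\omega_kt})_k$ in steady state, and~\eqref{eq:response} follows. For $\Ci_n(m)$, take $c_i=1/\epsilon$, then $h$ with $\theta^2(1+h^2)\le1$, and then $\eta$ small. For $\Cl_n(m)$, take $c=0$, then $\eta$ large, and then $h$ large.

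Finally, if $b=(1,0,\dots,0)$, replace $\Phi_1$ by the linear map $(x,y)\mapsto\theta xb$ and absorb it into $P$. This preserves~\eqref{eq:response}. It also preserves~\eqref{eq:fdi}, because $\sigma_1\ge0$ now holds for every tone.
\end{proof}

We use Lemma~\ref{lem:extremal} with the following data. Let $0\le A_0<\A_k$. By continuity, there are $n\le k$ rational frequencies whose rectangles cover an area $A>A_0$. After removing redundant rectangles, $m(\omega_i)$ is strictly increasing in $i$, while $g_i:=|G(j\omega_i)|$ is positive and strictly decreasing. Thus $a_i>0$ and $A=\sum_ia_i^2g_i^2$. Choose unit vectors with $G(j\omega_i)\upsilon_i=g_i\xi_i$, and set $\beta_i:=a_ig_i/\sqrt A$ and $d_i:=g_i\beta_i$. Then
\begin{equation}\label{eq:data}
|\beta|=1,\qquad a^\top d=\sqrt A,\qquad\tilde G[\beta]_\upsilon=[d]_\xi .
\end{equation}

\subsection{The Series Connection}

\begin{theorem}\label{thm:series}
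For every mask $m$, $G\in RH_\infty$ and $N\ge0$,
\begin{equation*}
\sup_{R\in\Cl_N(m)}\gamma(RG)^2=\sup_{R\in\Ci_N(m)}\Gamma(RG)^2=\A_{N+1}.
\end{equation*}
\end{theorem}
\begin{proof}
For the upper bound, we may assume exactly $N$ blocks, since $\A_n$ is nondecreasing in $n$. Let $\gamma^2>\A_{N+1}$. Let $\Theta$ be the compact set of triples $(\nu,w_\rd,u)$ with $\nu\in[0,\infty]$ and $|w_\rd|^2+|u|^2=1$. Each triple defines a tone with $w=G(j\nu)u$. Put $f:=(\sigma_1,\dots,\sigma_N,|z|^2-\gamma^2|u|^2)$.

Suppose that a convex combination of $N+1$ values of $f$ is nonnegative. Absorbing the weights into the vectors gives $N+1$ tones as in Lemma~\ref{lem:tones} with $\sum_i|z^i|^2\ge\gamma^2\sum_i|u^i|^2$. Then all $u^i$, and hence all $w_\rd^i$, vanish, which contradicts the normalization. By Lemma~\ref{lem:sep}, there are therefore $\tau_l>0$ with
\begin{equation*}
\textstyle|z|^2+\sum_l\tau_l\sigma_l\le\gamma^2|u|^2\quad\text{at all frequencies.}
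\end{equation*}
For $u\in L_2$, all signals in the LFR are in $L_2$ by~\eqref{eq:nominal} and the scaled small-gain theorem. Integrating over frequency gives $\gamma(RG)\le\gamma$. For $R\in\Ci_N(m)$, the same argument applies to increments.

For the lower bound, we may assume $G\neq0$. Take the data~\eqref{eq:data} with $k=N+1$, and apply Lemma~\ref{lem:extremal} with $b=(1,0,\dots,0)$ and any $\zeta_i$. This gives a system with at most $N$ blocks. The inputs $u_1=[(c_i/g_i)_i]_\upsilon$ and $u_2=u_1+\eta[\beta]_\upsilon$ of $RG$ differ by $\eta$ in RMS norm. By~\eqref{eq:response}, their steady-state responses differ by $\theta^2\eta\sqrt A$. In the non-incremental case, $u_1=0$. Now let $\theta\to1$ and $A_0\to\A_{N+1}$.
\end{proof}

\subsection{The Feedback Connection}

In a loop there is no performance constraint, and one step of the staircase disappears.

\begin{theorem}\label{thm:loop}
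Let $m$ be a mask, $G\in RH_\infty^{p\times q}$ and $N\ge1$.
\begin{enumerate}
\item If $\A_N<1$, then~\eqref{eq:loop} is stable for every $R\in\Cl_N(m)$ for which it is well-posed, and it is incrementally stable for every $R\in\Ci_N(m)$.
\item If $\A_N>1$, then for some $R\in\Cl_N(m)$ the loop has a nonzero periodic solution with $r=0$ and is not stable. For some $R\in\Ci_N(m)$, it has two periodic solutions for the same periodic $r$ and is not incrementally stable. Both loops are well-posed.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Taking $w_\rd=0$ in~\eqref{eq:fdi} gives $|P_{\mathrm{zw}}(j\omega)|\le m(\omega)$, so that $\norm{GP_{\mathrm{zw}}}_\infty^2\le\A_1<1$. Closing the loop around $P$ and $G$ thus yields a new plant $P'\in RH_\infty$ with the same blocks, and we may again assume that there are exactly $N$ of them. Its tones with $r=0$ are the tones of $P$ with $w=G(j\nu)z$. Apply Lemma~\ref{lem:sep} to $f:=(\sigma_1,\dots,\sigma_N)$ on those tones that have $|w_\rd|=1$. A nonnegative convex combination would give $N$ tones as in Lemma~\ref{lem:tones} with $u^i=z^i$. Since $\A_N<1$, all $z^i$ and hence all $w_\rd^i$ would vanish, which is impossible. Therefore $P'$ satisfies~\eqref{eq:nominal}, and the scaled (incremental) small-gain theorem proves the claim.

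2) Take the data~\eqref{eq:data} with $k=N$ and $A_0=1$. Apply Lemma~\ref{lem:extremal} with $\zeta=\upsilon$, $b=\beta$ and $\theta^2=1/\sqrt A$. The loop is well-posed, as it is a Lipschitz differential equation. Let $w_1:=[c]_\xi$ and $w_2:=[c+\eta d]_\xi$. By~\eqref{eq:response} and~\eqref{eq:data},
\begin{equation*}
\tilde G(\tilde Rw_2-\tilde Rw_1)=\eta[d]_\xi=w_2-w_1 .
\end{equation*}
Hence $w_1$ and $w_2$ are periodic solutions for the same periodic input. When the loop starts at rest, they are produced by the inputs $r_i:=w_i-GRw_i$, whose difference is an exponentially decaying transient. Thus $r_2-r_1\in L_2$ while $w_2-w_1\notin L_2$, which rules out incremental stability. If $c=0$, then $w_1=r_1=0$, which rules out stability.
\end{proof}

For $N=1$, the first part reduces to the circle criterion for $P'$, and the LTI rule is valid without any margin. By~\eqref{eq:margins}, this fails for every $N\ge2$.

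\section{Systems with Fading Memory}\label{sec:F}

We now drop the LFR structure. We say that $R$ has \emph{exponentially fading memory} (cf.~\cite{boyd}) if there are $K,\lambda>0$ such that, for all $w$, $v$ and $t$,
\begin{equation}\label{eq:fading}
\textstyle|(R(w+v)-Rw)(t)|\le K|v(t)|+K\int_0^te^{\lambda(s-t)}|v(s)|\dd s .
\end{equation}
Then $\Gamma(R)<\infty$. If $R$ is also time-invariant, i.e., commutes with delays, then it is period-preserving. Indeed, a $T$-periodic input and its delay by $T$ differ only on $[0,T]$, so $(Rw)(t+T)-(Rw)(t)$ decays exponentially.

\begin{definition}
The class $\F(m)$ consists of the time-invariant systems with exponentially fading memory such that
\begin{equation}\label{eq:incgain}
\rms{\tilde R(w+v)-\tilde Rw}\le m(\omega)\rms v
\end{equation}
for all $\omega>0$, all $v\in\U_\omega$, and all periodic $w$ that have a period in common with $v$.
\end{definition}

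In~\eqref{eq:incgain} only the increment is band-limited, whereas~\cite{srgbode} restricts both inputs. Ours is the property that the FDI certifies when incremental IQCs are used, as suggested in~\cite{source}: it follows by summing~\eqref{eq:fdi} over the harmonics of the steady-state increments. In particular, the systems in $\Ci_n(m)$ from Lemma~\ref{lem:extremal} belong to $\F(m)$.

\subsection{The Area Criterion}

While~\cite{source} derives Bode diagrams from IQCs, the next lemma derives IQCs from a Bode diagram.

\begin{lemma}\label{lem:iqc}
Let $R\in\F(m)$, and let $g\ge0$ be bounded, continuous and not identically zero. For all $w,v\in L_2$,
\begin{equation}\label{eq:iqc}
\norm{R(w+v)-Rw}^2\le\frac{\A_\infty(m,g)}\pi\int_0^\infty\frac{|\hat v(j\nu)|^2}{g(\nu)^2}\dd\nu ,
\end{equation}
where $0/0:=0$.
\end{lemma}
\begin{proof}
Replacing $g$ by $\max\{g,\delta\}$ does not increase the integral and adds at most $\delta^2m(\infty)^2$ to the area. We may therefore assume $\inf g>0$. Both sides are then continuous in $(w,v)$, so we may also assume that $w$ and $v$ are smooth with compact support in $(0,\infty)$, and that $\int v=0$.

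For large $T$, let $w_T$ and $v_T$ be the $T$-periodic repetitions of $w$ and $v$. Write $v_T=\sum_{i\ge1}v_i$, where $v_i$ is a sinusoid of frequency $\nu_i=2\pi i/T$ with $\rms{v_i}^2=2|\hat v(j\nu_i)|^2/T^2$. Lemma~\ref{lem:split} splits $\sum_{i\le n}v_i$ into pieces $x_k\in\U_{\nu_k}$. Add these pieces to $w_T$ one at a time and use~\eqref{eq:incgain} in each step. Letting $n\to\infty$ gives
\begin{equation*}
\int_0^T|\tilde R(w_T+v_T)-\tilde Rw_T|^2\dd t\le\frac{2\A_\infty(m,g)}T\sum_{i\ge1}\frac{|\hat v(j\nu_i)|^2}{g(\nu_i)^2}.
\end{equation*}
By time invariance and~\eqref{eq:fading}, the two steady states differ from $R(w+v)$ and $Rw$ by $O(e^{-\lambda T})$, uniformly on $[0,T]$. The right-hand side is a Riemann sum of a continuous, rapidly decaying function. Letting $T\to\infty$ proves~\eqref{eq:iqc}.
\end{proof}

\begin{theorem}\label{thm:area}
For every mask $m$ and $G\in RH_\infty$,
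\begin{equation*}
\textstyle\sup_{R\in\F(m)}\Gamma(RG)^2=\A_\infty .
\end{equation*}
The loop~\eqref{eq:loop} is incrementally stable for all $R\in\F(m)$ if $\A_\infty<1$, and fails to be so for some $R\in\F(m)$ if $\A_\infty>1$.
\end{theorem}
\begin{proof}
We may assume $G\ne0$. Lemma~\ref{lem:iqc} with $g(\nu)=|G(j\nu)|$ gives $\norm{R(w+Gu)-Rw}^2\le\A_\infty\norm u^2$, which bounds $\Gamma(RG)$. If $\A_\infty<1$, it also shows that $z\mapsto R(r+Gz)$ is a causal contraction. The loop is then well-posed, and $r\mapsto z$ has incremental gain at most $\Gamma(R)/(1-\sqrt{\A_\infty})$. The converse statements follow from the systems in the proofs of Theorems~\ref{thm:series} and~\ref{thm:loop} with $N$ large.
\end{proof}

\subsection{Stability from the Slope of the Mask}

By~\eqref{eq:margins}, the margin required for incremental stability is unbounded in the dynamic range. We now show that the margin required for stability is not. A mask has \emph{slope at most $\alpha$}, i.e., $20\alpha$ dB per decade, if $m(\omega')\le(\omega'/\omega)^\alpha m(\omega)$ for $0<\omega\le\omega'$.

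The proof compares a signal with its own delays, as in the construction of ZF multipliers~\cite{zf}, and passes to a norm with half a derivative, as in nonlinear interpolation~\cite{tartar}. The additional ingredient is that each delay receives its own IQC from Lemma~\ref{lem:iqc}.

\begin{theorem}\label{thm:slope}
Let $m$ be a mask with slope at most $\alpha$, and let $G\in RH_\infty^{p\times q}$ be strictly proper. If $(2+16\alpha)\A_1<1$, then~\eqref{eq:loop} is stable for every $R\in\F(m)$.
\end{theorem}
\begin{proof}
Put $C:=2+16\alpha$. We use two properties of the area. First, the area of a finite union equals $\int_0^\infty\max\{g(\omega_i)^2:m(\omega_i)^2\ge x\}\dd x$, so it is sublinear in $g^2$. Second, if $g=1/m$ on $[a,b]$ and $g=0$ elsewhere, then $\A_\infty(m,g)\le1+2\ln(m(b)/m(a))$, as in~\eqref{eq:margins}.

Let $w\in L_2$, $z=Rw$ and $k(x):=\min\{x,1/x\}^{1/2}$. For $h>0$, take $g(\nu)^2=k(\nu h)/m(\nu)^2$. Since $k$ is the average over $t\in(0,1)$ of the indicators of $[t^2,t^{-2}]$, we have
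\begin{equation*}
\textstyle\A_\infty(m,g)\le\int_0^1(1+2\alpha\ln t^{-4})\dd t=1+8\alpha .
\end{equation*}
Apply Lemma~\ref{lem:iqc} to $w$ and its delay by $2h$. By time invariance,
\begin{equation*}
\int_0^\infty\sin^2(\nu h)|\hat z|^2\dd\nu\le(1+8\alpha)\int_0^\infty\frac{\sin^2(\nu h)}{k(\nu h)}m^2|\hat w|^2\dd\nu .
\end{equation*}
Integrate this against $\mathrm dh/h^2$. We have $\int_0^\infty x^{-2}\sin^2x\dd x=\pi/2$ and $\int_0^\infty x^{-3/2}\sin^2x\dd x=\sqrt\pi$, and therefore
\begin{equation*}
\int_0^\infty\frac{\sin^2x}{x^2k(x)}\dd x\le\sqrt\pi+\int_0^1(x^{-\frac12}-x^{\frac12})\dd x=\sqrt\pi+\tfrac43<\pi .
\end{equation*}
It follows that
\begin{equation}\label{eq:half}
\textstyle\int_0^\infty\nu|\hat z|^2\dd\nu\le C\int_0^\infty\nu\,m^2|\hat w|^2\dd\nu .
\end{equation}

To cover low frequencies, choose $\nu_0>0$ with $2\ln(m(\nu_0)/m(0))\le1$, and take $g^2=\min\{1,\nu_0/\nu\}/m^2$. Averaging the indicators of $[0,\nu_0/t]$ gives $\A_\infty(m,g)\le2+2\alpha\le C$. Apply Lemma~\ref{lem:iqc} to the inputs $0$ and $w$, multiply by $\pi\delta>0$, and add~\eqref{eq:half}. This yields
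\begin{equation}\label{eq:weighted}
\int_0^\infty(\delta+\nu)|\hat z|^2\dd\nu\le C\Big(1+\frac\delta{\nu_0}\Big)\int_0^\infty(\delta+\nu)m^2|\hat w|^2\dd\nu .
\end{equation}
Denote the left-hand side by $\norm z_*^2$, and fix $\delta$ such that $\varrho^2:=C(1+\delta/\nu_0)\A_1<1$.

Let $x\in L_2$, $\theta\in[0,1]$ and $y:=\theta RGx$. Since $G$ is strictly proper, $(\delta+\nu)m^2|G|^2$ is bounded. Hence~\eqref{eq:weighted} gives $\norm y_*<\infty$. Writing $Gx=Gy+G(x-y)$, it also gives $\norm y_*\le\varrho\norm y_*+C'\norm{x-y}$ for a constant $C'$. As $\norm y_*^2\ge\pi\delta\norm y^2$, there is a constant $c$ with
\begin{equation}\label{eq:apriori}
\norm x\le c\,\norm{x-\theta RGx},\qquad x\in L_2,\ \theta\in[0,1].
\end{equation}

We finish with the homotopy argument of~\cite{mr}. Since $\Gamma(R)<\infty$ and $G$ has arbitrarily small gain on short intervals, the loop is well-posed and each $I-\theta RG$ has a causal inverse on $L_{2\mathrm e}$. If this inverse maps $L_2$ into $L_2$, its gain is at most $c$ by~\eqref{eq:apriori}. By the small-gain theorem, the inverse then also maps $L_2$ into $L_2$ for all $\theta'$ with $|\theta'-\theta|\,c\,\gamma(RG)<1$. Starting from $\theta=0$, we reach $\theta=1$ in finitely many steps. In the loop~\eqref{eq:loop}, the signal $z-RGz=R(r+Gz)-RGz$ has norm at most $\Gamma(R)\norm r$. Hence $\norm z\le c\,\Gamma(R)\norm r$.
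\end{proof}

The linear dependence on $\alpha$ cannot be improved.

\begin{theorem}\label{thm:slopesharp}
There is an absolute constant $C_0$ with the following property. For every $\alpha\ge4$, there are a mask $m$ with slope at most $\alpha$, a scalar $R\in\F(m)$ and a strictly proper $G\in RH_\infty$ with $\A_1\le C_0/\alpha$ such that~\eqref{eq:loop} is well-posed but not stable.
\end{theorem}
\begin{proof}
Let $n:=\lfloor\alpha/2\rfloor$ and $\omega_k:=n+k$ for $k=1,\dots,n$. The mask $m(\omega):=2^{\min\{\max\{\omega-n,0\},n\}}$ has slope at most $2n\ln2\le\alpha$. On $\C^n$, put $|x|_1:=\frac1n\sum_k|x_k|$, $y(s):=(e^{j\omega_ks})_k$ and $D(s):=|y(s)-y(0)|_1$. Then
\begin{equation*}
1-\Big|\frac{\sin(ns/2)}{n\sin(s/2)}\Big|\le D(s)\le2n|s| .
\end{equation*}
The modulus of the quotient decreases on $[0,2\pi/n]$, is at most $\cos\frac18$ at $s=\frac1{2n}$, and is at most $\frac12$ on $[2\pi/n,\pi]$. Hence $D(s)\ge2\rho:=1-\cos\frac18$ for $\frac1{2n}\le|s|\le\pi$.

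First, we construct a map that fixes the curve $y$. Let $\chi(x,s):=\max\{\rho-|x-y(s)|_1,0\}$ and
\begin{equation*}
\textstyle\Psi_k(x):=\mu_k^{-1}\int_{-\pi}^\pi\chi(x,s)e^{j\omega_ks}\dd s,
\end{equation*}
where $\mu_k:=\int_{-\pi}^\pi\chi(y(0),s)\cos(\omega_ks)\dd s$. On the support of the last integrand, $\cos(\omega_ks)\ge\frac12$. Together with $D(s)\le2n|s|$, this gives $\mu_k\ge\rho^2/(4n)$. Since $D$ is even and $2\pi$-periodic, $\Psi(y(t))=y(t)$, and clearly $\Psi(0)=0$. For fixed $x$, two points $s,s'$ with $\chi>0$ satisfy $D(s-s')<2\rho$, so the set of such points has measure at most $1/n$. With $L:=8/\rho^2$, we get $|\Psi_k(x)-\Psi_k(x')|\le L|x-x'|_1$, and thus
\begin{equation*}
\textstyle|\Psi(x)-\Psi(x')|\le\frac L{\sqrt n}\sum_k|x_k-x_k'| .
\end{equation*}

Next, take the filters of Section~\ref{sec:extremal} with $\xi_k=\zeta_k=1$, and set
\begin{align*}
Rw&:=\tfrac{\sqrt n}{5L}\,H\Psi\big((2^kF_kw)_k\big),\\
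G&:=\textstyle\frac{5L}{\sqrt n}\sum_k2^{-k}(B_{\omega_k}+B_{-\omega_k}).
\end{align*}
The left-hand side of~\eqref{eq:incgain} is at most $\frac15\norm H_\infty\sum_k2^k\rms{\tilde F_kv}$. The indices with $\omega_k\le\omega+1$ have $\sum2^k\le4m(\omega)$, and the others contribute $O(\epsilon)\rms v$ by~\eqref{eq:bank}. Hence $R\in\F(m)$ for small $\epsilon$. Since $2^{-k}m(\nu)\le\sqrt2$ for $|\nu-\omega_k|\le\frac12$, we also have $\A_1\le100L^2/n\le400L^2/\alpha$ for small $\epsilon$. Finally, $w=[(2^{-k})_k]_\xi$ satisfies $\tilde G\tilde Rw=w$. This rules out stability as in the proof of Theorem~\ref{thm:loop}.
\end{proof}

Theorems~\ref{thm:area} and~\ref{thm:slope} separate the two notions of stability. For example, $G=0.2/(s+1)$ and $m(\omega)=\min\{\sqrt{1+\omega^2},\kappa\}$ give $\alpha=1$, $\A_1=0.04$ and $\A_\infty=0.04(1+2\ln\kappa)$. Every loop with $R\in\F(m)$ is stable, whatever the value of $\kappa$. All these loops are incrementally stable if $\kappa<e^{12}$, while some have several periodic responses to one input if $\kappa>e^{12}$. A similar gap is known for Lur'e systems that are certified by ZF multipliers~\cite{fromion,heath}.

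\section{Application: Reading a Computed Diagram}\label{sec:app}

In~\cite{source}, the diagram of an unbalanced disk with the single nonlinearity $\sin$ is computed twice: with a sector multiplier, and with additional ZF multipliers. The second diagram is tighter. We now show that the two must be read differently.

\subsection{Diagrams from Sector Multipliers}

Table~\ref{tab:margins} lists the margins~\eqref{eq:margins}. The disk has $N=1$, so the following holds for any tile $R$ of the sector-based diagram and any mask $m$ that lies above its subharmonic curve at all frequencies. A well-posed outer loop with $\sup m|G|<1$ is stable. Moreover, every input filter $G$ satisfies
\begin{equation*}
\textstyle\gamma(RG)\le\sqrt{2-\kappa^{-2}}\,\sup_\omega m(\omega)|G(j\omega)|.
\end{equation*}
No new semidefinite program is needed for either conclusion.

\begin{table}[t]
\centering
\caption{Worst-case margin $10\log_{10}(\A_n/\A_1)$ in dB. Use $n=N$ for feedback and $n=N+1$ for series connections.}
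\label{tab:margins}
\begin{tabular}{c|ccccc}
$\kappa$&$n=1$&$n=2$&$n=3$&$n=5$&$n=\infty$\\\hline
$2$&0&2.4&3.0&3.4&3.8\\
$10$&0&3.0&4.5&5.7&7.5\\
$1000$&0&3.0&4.8&6.9&11.7
\end{tabular}
\end{table}

\subsection{Diagrams from Zames-Falb Multipliers}

For $w_\rd=\sin z_\rd$, the ZF multipliers in~\cite{source} are built from filters $Z(s)=(1+s/p_0)^{-n}$ with $p_0>0$. Adding the causal and anticausal versions shows that they include the forms
\begin{equation}\label{eq:zf}
\psi(\nu)(|z_\rd|^2-|w_\rd|^2),\qquad\psi(\nu):=\epsilon^2+1-\mathrm{Re}\,Z(j\nu),
\end{equation}
which take the place of $\sigma_l$ in~\eqref{eq:fdi}.

\begin{theorem}\label{thm:zf}
There is a constant $c_0>0$ with the following property. For every $\kappa\ge8$, there are a mask $m$ with $m(0)=1/\kappa$ and $m(\infty)=1$, a period-preserving LFR $R$ whose only nonlinearity is one scalar sine, and a filter $G\in RH_\infty$ such that
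\begin{enumerate}
\item multipliers of the form~\eqref{eq:zf}, of sufficiently high order, certify $\underline\gamma_\omega(R)\le m(\omega)$ for all $\omega>0$;
\item $\A_1\le1$ and $\A_\infty\le2$, but $\gamma(RG)\ge c_0\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\epsilon:=\kappa^{-2}$ and $Q_\lambda(s):=2\epsilon s/(s^2+2\epsilon s+\lambda^2)$. Then $Q_\lambda(j\lambda)=1$ and $|Q_\lambda(j\nu)|\le\min\{1,2\epsilon/|\nu-\lambda|\}$ for $\nu\ge0$. Define
\begin{equation*}
E:=Q_2+\kappa Q_3,\quad Rw:=\tfrac1{32}Q_1\sin(Ew),\quad G:=\tfrac12(\kappa Q_2+Q_3).
\end{equation*}
Let $m$ equal $1/\kappa$ on $[0,\frac94]$, equal $1$ on $[\frac52,\infty)$, and be affine in between. We have $|G|\le\kappa$ everywhere, and $|G(j\nu)|\le1$ for $\nu\ge\frac94$. Every rectangle thus lies in one of two fixed rectangles of unit area, so $\A_1\le1$ and $\A_\infty\le2$.

For $\lambda\in\{2,3\}$, let $\psi_\lambda$ be as in~\eqref{eq:zf} with $Z(s)=(1+\frac{2\pi s}{\lambda n})^{-n}$. Take $n$ so large that $|Z(j\nu)-e^{-2\pi j\nu/\lambda}|\le\epsilon^2$ on $[0,4]$. Then, for all $\nu\geq0$,
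\begin{equation*}
\epsilon^2\le\psi_\lambda(\nu)\le\min\{3,\ 2\epsilon^2+5(\nu-\lambda)^2\},
\end{equation*}
and $\psi_\lambda\ge\frac12$ on $[\frac12,\frac32]$. It follows that $|Q_1|^2\le16\psi_\lambda$ and $\psi_\lambda|Q_\lambda|^2\le25\epsilon^2$. Therefore, every tone satisfies
\begin{equation*}
|z|^2+\tfrac1{64}\psi_\lambda(|z_\rd|^2-|w_\rd|^2)\le\tfrac1{64}\psi_\lambda|E|^2|w|^2 .
\end{equation*}
For $\nu\le\frac52$, we have $\sqrt{\psi_2}\,|E|\le5\epsilon+4\sqrt3\,\epsilon\kappa\le8/\kappa$. For all $\nu$, we have $\sqrt{\psi_3}\,|E|\le\sqrt3+5/\kappa\le8$. Hence $\psi_2$ certifies the gain $1/\kappa$ for $\omega\le\frac52$, and $\psi_3$ certifies the gain $1$ for all $\omega$. This proves the first claim.

At $\nu=2$ and $\nu=3$, we have $|EG|\ge\frac12(1-2/\kappa)(\kappa-2\epsilon)\ge\kappa/4$. An input of RMS norm at most $4a/\kappa$ therefore produces the steady state $z_\rd=a(\cos2t+\cos3t)$. The coefficient of $\cos t$ in $\sin z_\rd$ is $-a^3/8+O(a^5)$, and $Q_1(j)=1$. Fixing a small $a>0$, independent of $\kappa$, gives $\gamma(RG)\ge c_0\kappa$.
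\end{proof}

In this example, $\gamma(R)\norm G_\infty\le\kappa$. Up to a constant, the ZF-based diagram thus guarantees no more for $RG$ than the product of the two peak gains. The same holds for the true subharmonic gain, which lies below it. Hence the superposition property behind Theorem~\ref{thm:series} comes from the sector certificate, and can be lost when the bound is tightened.

\section{Conclusion}\label{sec:concl}

We determined how a bound on the subharmonic gain combines with a stable LTI filter at the input or in feedback. With one sector multiplier for each of $N$ blocks, the product of the squared magnitudes is replaced by the area of a staircase, with $N+1$ steps in series and $N$ steps in feedback. For incremental bounds on time-invariant systems with exponentially fading memory, the whole area is needed for the incremental properties. Stability alone, with a strictly proper filter, needs only a margin set by the slope. Non-incremental ZF-based diagrams admit no series margin that is independent of the dynamic range.

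We did not treat the boundary cases $\A_N=1$ and $\A_\infty=1$, or filters at the output. Our extremal blocks are vector-valued, so smaller margins may suffice for scalar static nonlinearities. Theorem~\ref{thm:slope} has the optimal order in $\alpha$, but the best constant remains open.

\begin{thebibliography}{99}
\footnotesize
\bibitem{pavlov} A. Pavlov, N. van de Wouw, and H. Nijmeijer, ``Frequency response functions for nonlinear convergent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 6, 2007.
\bibitem{moreschini} A. Moreschini and M. Scandella, ``Frequency response of nonlinear systems: Notions, analysis, and graphical representation,'' arXiv:2604.13842.
\bibitem{pag} A. Ponomarev, L. Gr\"oll, and V. Hagenmeyer, ``Period-aware asymptotic gain with application to a periodically forced synchronization circuit,'' arXiv:2603.24600.
\bibitem{srgbode} J. P. J. Krebbekx, R. T\'oth, and A. Das, ``Nonlinear bandwidth and Bode diagrams based on scaled relative graphs,'' arXiv:2504.01585.
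\bibitem{ampbode} J. P. J. Krebbekx, R. T\'oth, A. Das, and T. Chaffey, ``Amplitude-dependent Bode diagrams via scaled relative graphs,'' arXiv:2603.09382.
\bibitem{source} J. P. J. Krebbekx, R. T\'oth, and A. Das, ``Nonlinear Bode diagrams for MIMO systems via IQCs and the generalized KYP lemma,'' arXiv:2611.39593.
\bibitem{zf} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, no. 1, 1968.
\bibitem{zames} G. Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 11, no. 2, 1966.
\bibitem{compositional} A. Ponomarev, ``Compositional small-gain and small-phase stability analysis,'' arXiv:2606.14745.
\bibitem{mr} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 6, 1997.
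\bibitem{khong} S. Z. Khong and C.-Y. Kao, ``Converse theorems for integral quadratic constraints,'' arXiv:1905.10600.
\bibitem{mt} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 3, no. 3, 1993.
\bibitem{shamma} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 39, no. 4, 1994.
\bibitem{pt} K. Poolla and A. Tikku, ``Robust performance against time-varying structured perturbations,'' \emph{IEEE Trans. Autom. Control}, vol. 40, no. 9, 1995.
\bibitem{sinnamon} G. Sinnamon, ``Spaces defined by the level function and their duals,'' \emph{Studia Math.}, vol. 111, 1994.
\bibitem{peceli} G. P\'eceli, ``A common structure for recursive discrete transforms,'' \emph{IEEE Trans. Circuits Syst.}, vol. 33, no. 10, 1986.
\bibitem{boyd} S. Boyd and L. O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Trans. Circuits Syst.}, vol. 32, no. 11, 1985.
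\bibitem{tartar} L. Tartar, ``Interpolation non lin\'eaire et r\'egularit\'e,'' \emph{J. Funct. Anal.}, vol. 9, 1972.
\bibitem{fromion} V. Fromion and M. G. Safonov, ``Popov-Zames-Falb multipliers and continuity of the input/output map,'' in \emph{Proc. IFAC Symp. Nonlinear Control Systems}, 2004.
\bibitem{heath} W. P. Heath, S. Das, and J. Carrasco, ``Multipliers for forced Lurye systems with slope-restricted nonlinearities,'' arXiv:2512.24453.
\end{thebibliography}

\end{document}
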